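\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assA}{Assumptions A}
\newtheorem*{assB}{Assumptions B}
\newtheorem*{assC}{Assumptions C}
\newtheorem*{assD}{Assumption D}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Hs}{\mathcal H}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\vp}{\varphi}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bX}{\bm X}
\newcommand{\bY}{\bm Y}
\newcommand{\ba}{\bm a}
\newcommand{\one}{\bm 1}
\newcommand{\tX}{\tilde{\bm X}}
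\newcommand{\sh}{^{\mathrm{(sh)}}}
\newcommand{\std}{\stackrel{d}{\rightarrow}}
\newcommand{\stp}{\stackrel{P}{\rightarrow}}

\title{Indirect Inference for Long-Memory Time Series Using the Empirical Characteristic Function and Shifted Simulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davis, do R\^ego Sousa and Kl\"uppelberg proved that matching empirical and simulated characteristic functions gives a $\sqrt n$-asymptotically normal estimator for strongly mixing time series. We extend their theorem to measurable functions of a strongly mixing process and a latent linear process, not necessarily Gaussian, with any memory parameter $d<1/2$. The original estimator does not allow this: for the Gaussian ARFIMA model with $d>1/4$ we show that it has rate $n^{1-2d}$ and a Rosenblatt limit. We therefore add to the criterion finitely many simulations in which the latent process is shifted by a constant. The new estimator equals the original one if there is no latent process, and is $\sqrt n$-asymptotically normal for all parameters except the latent mean. That mean is estimated at the optimal rate $n^{1/2-d}$. When it is unknown, no additional rank condition is needed for long enough blocks. The results apply to count, binary and stochastic volatility models with long memory.
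\end{abstract}

\section{Introduction}

Suppose that $X_1,\dots,X_T$ come from a stationary time series model with parameter $\theta\in\Theta\subset\R^q$, which is easy to simulate but has no tractable likelihood. Following \citet{Feu} and \citet{KY}, the true value $\theta_0$ can be estimated by comparing the characteristic function (chf) of the model with the empirical chf of the blocks
\[
\bX_j=(X_j,\dots,X_{j+p-1}),\qquad j=1,\dots,n,\quad n=T-p+1.
\]
\citet{DRK}, hereafter DRK, replace the chf of the model by an average over $H$ independent simulated blocks. Their main result, Theorem~3.3, says that the resulting estimator is $\sqrt n$-asymptotically normal if $H/n\to\infty$, the simulator is smooth, and the strong mixing coefficients of the data satisfy $\sum_j\alpha_j^{1/r}<\infty$ for some $r>1$.

The criterion is a squared maximum mean discrepancy. Under that name, asymptotic normality has been proved by \citet{Briol} for iid data, and recently by \citet{AFP} for $\beta$-mixing data and several simulation schemes. These theorems exclude long memory. In particular, they do not cover the ARFIMA model, which is one of the two models in the simulation study of DRK.

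Long memory does change the behavior of such estimators. Composite likelihood estimators for Gaussian processes can have slow rates and non-Gaussian limits \citep{BCC}, and so can the Whittle estimator for nonlinear functions of them \citep{GT}. Remedies are known for particular models. \citet{Hos} noticed that differences of sample autocovariances of a linear process converge at rate $\sqrt n$, and \citet{CD} found $\sqrt n$-consistent moment conditions for volatility and duration models with latent long memory. Local asymptotic normality for volatility models with a latent fractional Gaussian process is the subject of the preprint \citet{LAN}. These results use the specific way in which the latent process enters the observations.

The goal of this paper is a theorem which contains that of DRK and holds under long memory for a general observation equation. We let $X_j$ be a measurable function of a strongly mixing process and of a latent linear process with memory parameter $d<1/2$. Every fluctuation of the empirical chf that is larger than $n^{-1/2}$ then lies in a fixed finite-dimensional space. This space is spanned by the first $K$ derivatives of the chf with respect to a constant shift of the latent process, where $(K+1)(1-2d)>1$. We run the simulator at $K$ small shifts and use the outputs like control variates, with coefficients fitted to the data. They absorb the slow fluctuations. No likelihood, moment formula or derivative has to be computed.

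Our main result, Theorem~\ref{th:asn}, is the $\sqrt n$-asymptotic normality of this \emph{shift based estimator}. Removing $K$ directions might be expected to destroy identifiability, as $K\to\infty$ when $d\uparrow1/2$. Theorem~\ref{th:rank} shows that for long enough blocks only the first direction matters. That direction corresponds to the latent mean, which no method can estimate at rate $\sqrt n$ (Theorem~\ref{th:level}). Proposition~\ref{pr:fail} shows that the conclusion of DRK is false for their own estimator in the Gaussian ARFIMA model with $d>1/4$. Our results concern rates and limit laws. We do not claim that the limiting covariance is the smallest possible, and we report no finite sample study.

Several tools come from earlier work. The role of derivatives under a shift is the power rank of \citet{HH}. Lemma~\ref{le:proj} is a Hilbert space version, for blocks, of the martingale estimates in that paper, in \citet{Wu} and in \citet{CH}. For our purpose it is essential that only derivatives in the single direction $(1,\dots,1)$ must vanish. Projecting out nuisance directions goes back to \citet{Ney}. The treatment of discontinuous simulators and of $H$ proportional to $n$ follows \citet{PP}, and we do not regard it as new.

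Section~\ref{s2} defines the model and the estimators, and Section~\ref{s3} states their asymptotic properties. Section~\ref{s4} discusses computation and examples. All proofs are in the Appendix.

\section{Parameter estimation based on shifted simulations}\label{s2}

We write $|\cdot|$ and $\la\cdot,\cdot\ra$ for the Euclidean norm and inner product, and $\one=(1,\dots,1)$. For a probability density $w$ on $\R^p$, let $\Hs$ be the space of complex functions in $L^2(w)$, regarded as a \emph{real} Hilbert space with
\[
\la f,g\ra_w=\Re\int_{\R^p}f(t)\overline{g(t)}\,w(t)\,dt
\]
and norm $\|\cdot\|_w$. Inner products with finite lists of elements of $\Hs$ are taken entrywise and give vectors or Gram matrices. For $x\in\R^p$ let $e(x)\in\Hs$ be the function $t\mapsto e^{i\la t,x\ra}$.

\subsection{The model}

For a parameter $\theta=(\beta,\psi)$ and an auxiliary shift $\mu\in\R$ let
\begin{equation}\label{eq:model}
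X_j(\theta,\mu)=G\big(\psi,\ \beta+\mu+Y_j(\psi),\ \eps_j(\psi)\big),\qquad
Y_j(\psi)=\sum_{i\ge0}a_i(\psi)\xi_{j-i}.
\end{equation}
Here $G$ is real and measurable, the $\xi_j$ are iid with mean $0$ and variance $1$, and $\sum_i a_i(\psi)^2<\infty$. The process $(\eps_j(\psi))$ is stationary and independent of $(\xi_j)$. The observations are $X_j=X_j(\theta_0,0)$.

We call $\beta\in\R$ the \emph{level}. It may be known. In that case $\theta=\psi$, and $\beta$ is held at $\beta_0$ in all formulas. Let
\[
\vp(\theta,\mu)=\E\, e\big(X_1(\theta,\mu),\dots,X_p(\theta,\mu)\big),\qquad
\vp_0=\vp(\theta_0,0),\qquad \vp_n=\frac1n\sum_{j=1}^ne(\bX_j).
\]

\subsection{Estimator based on a Monte Carlo approximation}

Let $\tX_j(\theta,\mu)$, $j=1,\dots,H$, be simulated blocks with chf $\vp(\theta,\mu)$. They are obtained from a fixed Borel function of $(\theta,\mu)$ and a seed in a Polish space. The seeds are iid, independent of the data, and the same for all $(\theta,\mu)$. Put
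\[
\vp_H(\theta,\mu)=\frac1H\sum_{j=1}^He(\tX_j(\theta,\mu)).
\]
The estimator $\hat\theta_{n,H}$ of DRK minimizes $\|\vp_n-\vp_H(\theta,0)\|_w^2$ over $\Theta$.

\subsection{Estimator based on shifted simulations}

Fix an integer $K\ge1$ and positive numbers $r_n$ with
\begin{equation}\label{eq:rn}
n^{1/(2K+2)}r_n\to0,\qquad n^{b}r_n\to\infty\quad\text{for all }b>\tfrac1{2K+2}.
\end{equation}
Any positive multiple of $n^{-1/(2K+2)}/\log n$ will do. For $c\in[-1,1]^K$ define
\begin{align*}
\vp_H\sh(\theta,c)&=\vp_H(\theta,0)+\sum_{l=1}^Kc_l\big\{\vp_H(\theta,lr_n)-\vp_H(\theta,0)\big\},\\
Q\sh_{n,H}(\theta,c)&=\|\vp_n-\vp_H\sh(\theta,c)\|_w^2 .
\end{align*}
The \emph{shift based estimator} $\hat\theta\sh_{n,H}=(\hat\beta\sh_{n,H},\hat\psi\sh_{n,H})$ is the $\theta$-component of a minimizer of $Q\sh_{n,H}$ over $\Theta\times[-1,1]^K$. For both estimators it is enough to come within $o_P(1/n)$ of the infimum.

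\section{Asymptotic behavior of the estimators}\label{s3}

Write $\vt=(\theta,\mu)$, $\vt_0=(\theta_0,0)$, $a_i=a_i(\psi_0)$, $Y_j=Y_j(\psi_0)$ and $\eps_j=\eps_j(\psi_0)$. Our conditions fall into four groups.

\begin{assA}[Parameter space and dependence]\mbox{}
\begin{enumerate}[label=(a.\arabic*),nosep]
\item $\Theta$ is compact, $\theta_0$ is an interior point, and $\vp(\theta,0)\ne\vp_0$ in $\Hs$ for $\theta\neq\theta_0$.
\item The strong mixing coefficients of $(\eps_j)$ satisfy $\sum_j\alpha_j<\infty$.
\item $a_0\ne0$, $a_i=O(i^{d-1})$ and $a_i-a_{i-1}=O(i^{-1-\eta})$ for some $d\in(0,1/2)$ and $\eta>0$.
\end{enumerate}
\end{assA}

\begin{assB}[Regularity in the parameter]\mbox{}
\begin{enumerate}[label=(b.\arabic*),nosep]
\item The map $\vt\mapsto\vp(\vt)\in\Hs$ is continuously differentiable near $\vt_0$.
\item With $\vt,\vt'$ ranging over $\Theta\times[-1,1]$, the modulus
\[
\omega(\vt,\delta)=\E\sup_{|\vt'-\vt|\le\delta}\min\big(1,|\tX_1(\vt')-\tX_1(\vt)|\big)
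\]
tends to $0$ as $\delta\downarrow0$ for every $\vt$, and is $O(1/\log^2\delta)$ uniformly for $\vt$ near $\vt_0$.
\end{enumerate}
\end{assB}

\begin{assC}[Latent innovations]\mbox{}
\begin{enumerate}[label=(c.\arabic*),nosep]
\item $\E|\xi_0|^\nu<\infty$ for some $\nu>2/(1-d)$.
\item $\xi_0$ has a density with integrable weak derivatives up to order $K+1$.
\end{enumerate}
\end{assC}

\begin{assD}[Weight function]
$\int_{\R^p}|t|^{1/2}w(t)\,dt<\infty$.
\end{assD}

In (a.3), $d$ is only an upper bound for the memory. A fourth moment always suffices for (c.1). The threshold $2/(1-d)$ is the tail index below which \citet{Sur} found stable limits for sums of bounded functions of $Y_j$. We assume no moments of $X_j$ and no continuity of $G$.

\begin{theorem}[Consistency]\label{th:cons}
Under Assumptions A--D, if $H=H(n)\to\infty$, then $\hat\theta_{n,H}\stp\theta_0$ and $\hat\theta\sh_{n,H}\stp\theta_0$.
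\end{theorem}

Let $D=\nabla_\theta\vp(\vt_0)$ and $D_\psi=\nabla_\psi\vp(\vt_0)$. We show in the Appendix that the derivatives
\[
h_k=\frac{\partial^k}{\partial\mu^k}\vp(\theta_0,\mu)\Big|_{\mu=0},\qquad k=1,\dots,K,
\]
exist in $\Hs$. Let $\Pi_k$ be the orthogonal projection onto $\{h_1,\dots,h_k\}^\perp$, with $\Pi_0$ the identity. Define
\[
Q=\la D,D\ra_w,\qquad Q_K=\la\Pi_KD_\psi,\Pi_KD_\psi\ra_w,\qquad L_j=\la\Pi_KD_\psi,\ e(\bX_j)-\vp_0\ra_w .
\]
The matrix $Q$ is the one in Theorem~3.3 of DRK.

\begin{theorem}[Asymptotic normality of $\hat\psi\sh_{n,H}$]\label{th:asn}
Let Assumptions A--D hold with
\begin{equation}\label{eq:K}
(K+1)(1-2d)>1,
\end{equation}
let $Q$ and $Q_K$ be non-singular, and let $n/H\to\tau\in[0,\infty)$. Then $W=\lim_n n^{-1}\var(\sum_{j=1}^nL_j)$ exists and, with $V=\var(L_1)$,
\begin{equation}\label{eq:clt}
\sqrt n\,(\hat\psi\sh_{n,H}-\psi_0)\std N\big(0,\ Q_K^{-1}(W+\tau V)Q_K^{-1}\big).
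\end{equation}
\end{theorem}

\begin{remark}
Theorem~3.3 of DRK is a special case. Given their model, let $\theta=\psi$, let $\eps_j(\psi)$ be their time series, and let $G$ return its last argument. For $(Y_j)$ take Gaussian white noise, with $d=1/8$ and $K=1$. Shifts have no effect, so $\hat\theta\sh_{n,H}=\hat\theta_{n,H}$, $h_1=0$ and $Q_K=Q$. Their mixing condition implies (a.2). Their simulator is continuous, and near $\theta_0$ it is continuously differentiable with a square integrable bound on the derivative. Their weight has a second moment. By dominated convergence this gives Assumptions B and D. For $\tau=0$, \eqref{eq:clt} is their conclusion.
\end{remark}

The non-singularity of $Q_K$ looks more demanding as $K$ grows. The next result shows that, for long blocks, it reduces to the case $K=1$.

\begin{theorem}[Non-singularity of $Q_K$]\label{th:rank}
Assume (a.3) and (c.2). For every $p$ let $w$ be positive and let (b.1) hold. Suppose also that
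\begin{enumerate}[label=(\roman*),nosep]
\item $(\eps_j(\psi))$ is strongly mixing for all $\psi$ near $\psi_0$;
\item for every $N$ and $t\in\R^N$, the functions $\theta\mapsto\E\exp\{i\sum_{s=1}^Nt_sX_{j_s}(\theta,0)\}$ are differentiable at $\theta_0$ uniformly over $j_1<\dots<j_N$, and each gradient is continuous in $t$.
\end{enumerate}
If $h_1$ and the entries of $D_\psi$ are linearly independent for one block length $p_0$, then $Q$ and $Q_K$ are non-singular for all sufficiently large $p$.
\end{theorem}

If the level is unknown, then $D=(h_1,D_\psi)$. The linear independence required here is then exactly the condition of DRK that $Q$ be non-singular.

It remains to estimate the level. For this the original estimator suffices: it does as well as the mean of the unobserved values $\beta_0+Y_j$.

\begin{theorem}[Estimation of the level]\label{th:level}
Let the level be unknown and put $\bar Y_n=n^{-1}\sum_{j=1}^nY_j$.
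\begin{enumerate}[label=(\alph*),nosep]
\item If Assumptions A--D hold with $K=1$, $Q$ is non-singular and $n=O(H)$, then the first coordinate of $\hat\theta_{n,H}$ satisfies
\[
\hat\beta_{n,H}-\beta_0=\bar Y_n+o_P(n^{d-1/2})=O_P(n^{d-1/2}).
\]
\item Let $\xi_0$ have finite Fisher information for location, and let $|\lambda|^{d}\,|\sum_ja_je^{ij\lambda}|$ be bounded away from $0$ a.e.\ on $(-\pi,\pi)$, where $0<d<1/2$. Then there is $u>0$ such that, with $b_n=un^{d-1/2}$, every estimator $\tilde\beta_n$ satisfies
\[
\max_{\beta\in\{\beta_0,\beta_0+b_n\}}P_{(\beta,\psi_0)}\big(|\tilde\beta_n-\beta|\ge b_n/2\big)\ge\tfrac14 .
\]
\end{enumerate}
\end{theorem}

\section{Practical aspects and examples}\label{s4}

Let $\tilde w(x)=\int\cos\la t,x\ra\, w(t)\,dt$ and $c_0=1-\sum_{l=1}^Kc_l$. Expanding the square as in DRK shows that, up to a term free of $(\theta,c)$, the criterion $Q\sh_{n,H}(\theta,c)$ equals
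\[
\frac1{H^2}\sum_{l,m=0}^Kc_lc_m\sum_{j,k=1}^H\tilde w\big(\tX_j(\theta,lr_n)-\tX_k(\theta,mr_n)\big)
-\frac2{nH}\sum_{l=0}^Kc_l\sum_{j=1}^n\sum_{k=1}^H\tilde w\big(\bX_j-\tX_k(\theta,lr_n)\big).
\]
So no numerical integration is needed for Gaussian, Laplace or Cauchy weights. For fixed $\theta$, the minimization over $c$ is a convex quadratic program.

In the examples $Y_j(\psi)=\sigma(1-B)^{-d}\xi_j$ is an ARFIMA$(0,d,0)$ process, where $B$ is the backshift operator, $|d|<1/2$ and $\sigma>0$. The true memory parameter is $d_0$. The set $\Theta$ is compact and contains $\theta_0$ in its interior.

\subsection{The ARFIMA model}

We first determine the limit of the original estimator in the long-memory model simulated by DRK.

\begin{proposition}\label{pr:fail}
Let $X_j=Y_j$ be Gaussian, $\theta=(d,\sigma)$, $p\ge2$, and $w$ the standard Gaussian density. Let $\tX_j(\theta,\mu)=\mu\one+\Gamma(\theta)^{1/2}Z_j$, where $\Gamma(\theta)$ is the covariance matrix of a block and the $Z_j$ are standard Gaussian. Let $n/H\to\tau<\infty$, and let $\hat\theta_{n,H}$ be an exact minimizer.
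\begin{enumerate}[label=(\alph*),nosep]
\item If $d_0<1/4$, then $\sqrt n(\hat\theta_{n,H}-\theta_0)$ has the limit in \eqref{eq:clt} with $K=1$, and $Q_1=Q$.
\item If $d_0>1/4$, then $n^{1-2d_0}(\hat\theta_{n,H}-\theta_0)\std v\mathcal R$, where $v\in\R^2\setminus\{0\}$ and $\mathcal R$ has a Rosenblatt distribution.
\end{enumerate}
\end{proposition}

\subsection{The Poisson-ARFIMA process and related models}

Consider the following observation equations, with iid $\eps_j$ and $y=\beta+Y_j(\psi)$.
\begin{enumerate}[label=(\roman*),nosep]
\item ARFIMA: $X_j=y$.
\item Poisson-ARFIMA: $X_j$ is the $\eps_j$-quantile of the Poisson law with mean $e^y$, with $\eps_j$ uniform on $(0,1)$.
\item Stochastic volatility: $X_j=e^{y/2}\eps_j$, with $\eps_j$ standard Gaussian.
\item Binary series: $X_j=1_{\{y>0\}}$, with $\sigma=1$ known.
\end{enumerate}
Blocks are simulated from independent copies of $(\xi_j,\eps_j)$. In the Gaussian case the latent block may instead be generated as $\Gamma^{1/2}Z_j$.

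\begin{corollary}\label{co:ex}
Let $w$ be positive and satisfy Assumption D, let $(K+1)(1-2d_0)>1$, and let $n/H\to\tau<\infty$. In models (i)--(iii), let $\xi_0$ be Gaussian or standardized Student-$t$ with more than four degrees of freedom. Then \eqref{eq:clt} holds for $\psi=(d,\sigma)$ and every $p\ge3$. In model (iv) with Gaussian $\xi_0$, it holds for $\psi=d$ and all sufficiently large $p$.
\end{corollary}

Thus in (i)--(iii), blocks of length three suffice for every $d_0<1/2$. The choice $K=2$ covers all $d_0<1/3$, and $K=10$ covers the range $d_0\le0.45$ simulated by DRK.

\appendix
\section{Appendix}

Throughout, $\kappa=1/2-d$ and $C$ denotes constants that may change from line to line. For a random element $Z$ of a Hilbert space, $\|Z\|_2^2=\E\|Z\|^2$. Assumptions A--D are in force in Section~\ref{sA1}.

\subsection{Fluctuations of the empirical and simulated chf}\label{sA1}

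In this subsection we relabel time so that blocks are indexed by their last coordinate. With $a_i=0$ for $i<0$,
\[
\bY_j=(Y_{j-p+1},\dots,Y_j)=\sum_{i\ge0}\ba_i\xi_{j-i},\qquad \ba_i=(a_{i-p+1},\dots,a_i).
\]
By (a.3), $|\ba_i|=O(i^{d-1})$ and $|\ba_i-a_i\one|=O(i^{-1-\eta})$. Let $\mathcal F_j=\sigma(\xi_i:i\le j)$ and $P_j=\E[\,\cdot\,|\mathcal F_j]-\E[\,\cdot\,|\mathcal F_{j-1}]$. Write $\partial$ for the derivative in the direction $\one$.

Call a map $F$ from $\R^p$ to a separable Hilbert space \emph{admissible} if it is the sum of a bounded measurable map and a linear map. For $j\ge p$ put
\[
F_j(x)=\E F\Big(x+\sum_{i<j}\ba_i\xi_{j-i}\Big),\qquad R_j=\sum_{i\ge j}\ba_i\xi_{j-i},
\]
so that $\E[F(\bY_j)|\mathcal F_0]=F_j(R_j)$. Since $a_0\ne0$, the vectors $\ba_0,\dots,\ba_{p-1}$ are linearly independent. By (c.2), $\sum_{i<p}\ba_i\xi_{-i}$ therefore has a density with integrable weak derivatives up to order $K+1$. Hence $F_p$ has bounded continuous derivatives of orders $1,\dots,K+1$. The maps $F_j$ and $x\mapsto\E F(x+\bY_0)$ are averages of translates of $F_p$, so they obey the same bounds. In particular, for $1\le k\le K$,
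\begin{equation}\label{eq:lambda}
\lambda_k(F):=\frac{d^k}{d\mu^k}\E F(\bY_0+\mu\one)\Big|_{\mu=0}=\E\,\partial^kF_j(R_j)\qquad\text{for all }j\ge p.
\end{equation}

\begin{lemma}\label{le:proj}
Let $F$ be admissible, $0\le k\le K$, and $\lambda_l(F)=0$ for $1\le l\le k$. Then for some $\eta'>0$,
\begin{equation}\label{eq:pi}
\pi_j:=\|P_0F(\bY_j)\|_2\le C\big(j^{-1/2-(k+1)\kappa}+j^{-1-\eta'}\big),\qquad j\ge1 .
\end{equation}
Moreover, for every $\gamma\in(0,1/2)$ with $\gamma\le(k+1)\kappa$,
\begin{equation}\label{eq:mean}
\Big\|\frac1n\sum_{j=1}^n\{F(\bY_j)-\E F(\bY_0)\}\Big\|_2=O(n^{-\gamma}).
\end{equation}
If $(k+1)\kappa>1/2$, then $\sum_j\pi_j<\infty$ and \eqref{eq:mean} holds with $\gamma=1/2$.
\end{lemma}

\begin{proof}
For \eqref{eq:pi} we may assume $j\ge p$. For $i\ge j$ let $R_{j,i}=R_j-\ba_i\xi_{j-i}$, which is independent of $\xi_{j-i}$.

\textbf{Step 1: The effect of one innovation.}
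Let $s=\min(\nu/2,2)$. Then $1<s\le2$, $(1-d)s>1$ and $\E|\xi_0|^{2s}<\infty$. If $g$ has bounded first and second derivatives, then
\[
\|g(x+u)-g(x)-\nabla g(x)u\|\le C\min(|u|,|u|^2)\le C|u|^s .
\]
Take $x=R_{j,i}$ and $u=\ba_i\xi_{j-i}$. By independence,
\[
\|g(R_j)-g(R_{j,i})\|_2\le|a_i|\,\|\partial g(R_{j,i})\|_2+C|\ba_i-a_i\one|+C|\ba_i|^s .
\]
Also $\|\partial g(R_{j,i})-\partial g(R_j)\|_2\le C|\ba_i|$. With $\eta'=\min\{\eta,(1-d)s-1,\kappa\}$ we get
\begin{equation}\label{eq:one}
\|g(R_j)-g(R_{j,i})\|_2\le|a_i|\,\|\partial g(R_j)\|_2+Ci^{-1-\eta'} .
\end{equation}
The constant depends on $g$ only through the bounds on its derivatives.

\textbf{Step 2: Iteration.}
The variable $g(R_j)-\E g(R_j)$ is the orthogonal sum of $P_{j-i}g(R_j)$, $i\ge j$, and $P_{j-i}g(R_{j,i})=0$. This gives the Efron--Stein inequality
\begin{equation}\label{eq:ES}
\|g(R_j)-\E g(R_j)\|_2^2\le\sum_{i\ge j}\|g(R_j)-g(R_{j,i})\|_2^2,
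\end{equation}
valid for every Lipschitz $g$. Put $x_l=\|\partial^lF_j(R_j)\|_2$ and suppose $k\ge1$. By \eqref{eq:lambda}, $\partial^lF_j(R_j)$ is centered for $1\le l\le k$. As $\partial^kF_j$ is Lipschitz and $\sum_{i\ge j}|\ba_i|^2\le Cj^{-2\kappa}$, \eqref{eq:ES} gives $x_k\le Cj^{-\kappa}$. For $1\le l<k$ we apply \eqref{eq:one} and \eqref{eq:ES} to $g=\partial^lF_j$ and obtain $x_l\le Cj^{-\kappa}x_{l+1}+Cj^{-1/2}$. Hence
\[
x_1\le C(j^{-k\kappa}+j^{-1/2}),
\]
which is also true for $k=0$. Since $R_{j,j}$ is $\mathcal F_{-1}$-measurable, $P_0F(\bY_j)=P_0\{F_j(R_j)-F_j(R_{j,j})\}$. By \eqref{eq:one} with $g=F_j$ and $i=j$,
\[
\pi_j\le Cj^{-1/2-\kappa}x_1+Cj^{-1-\eta'},
\]
and \eqref{eq:pi} follows.

\textbf{Step 3: Partial sums.}
With $\pi_j=0$ for $j<0$, orthogonality of the projections gives
\begin{equation}\label{eq:orth}
\Big\|\sum_{j=1}^n\{F(\bY_j)-\E F(\bY_0)\}\Big\|_2^2\le\sum_{m\le n}\Big(\sum_{j=1}^n\pi_{j-m}\Big)^2\le n\Big(\sum_{j\ge0}\pi_j\Big)^2 .
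\end{equation}
This settles the case $\gamma=1/2$. In the other case $\pi_j\le C(1+j)^{-1/2-\gamma}$. The inner sum in \eqref{eq:orth} is then at most $Cn^{1/2-\gamma}$ for $|m|\le n$, and at most $Cn|m|^{-1/2-\gamma}$ for $m<-n$. Both ranges contribute $O(n^{2-2\gamma})$.
\end{proof}

Now define
\[
F^*(y)=\E\,e\big(G(\psi_0,\beta_0+y_1,\eps_1),\dots,G(\psi_0,\beta_0+y_p,\eps_p)\big),\qquad U_j=e(\bX_j)-F^*(\bY_j).
\]
The map $F^*$ is bounded, and $\E F^*(\bY_0+\mu\one)=\vp(\theta_0,\mu)$. Thus $h_k=\lambda_k(F^*)$ exists, and Taylor's formula gives
\begin{equation}\label{eq:taylor}
\Big\|\vp(\theta_0,\mu)-\vp_0-\sum_{k=1}^K\frac{\mu^k}{k!}h_k\Big\|_w\le C|\mu|^{K+1}.
\end{equation}

\begin{lemma}\label{le:data}
\begin{enumerate}[label=(\alph*),nosep]
\item $\|n^{-1}\sum_{j=1}^nU_j\|_2=O(n^{-1/2})$.
\item For $0\le k\le K$ and $\gamma$ as in Lemma~\ref{le:proj}, $\|\Pi_k(\vp_n-\vp_0)\|_2=O(n^{-\gamma})$.
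\item Assume \eqref{eq:K} and let $\ell\in\Hs$ be orthogonal to $h_1,\dots,h_K$. Then $\sqrt n\la\ell,\vp_n-\vp_0\ra_w$ converges in distribution to a centered normal law, and its variance converges to the variance of that law.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the inequality $|\operatorname{Cov}(A,A')|\le4\alpha\|A\|_\infty\|A'\|_\infty$ for real variables whose $\sigma$-fields have mixing coefficient $\alpha$ \citep[Theorem~17.2.1]{IL}. Set $\alpha_j=1$ for $j\le0$.

Given the whole sequence $(\xi_i)$, the variable $U_j(t)$ is a centered function of $\eps_{j-p+1},\dots,\eps_j$, bounded by $2$. Applying the inequality conditionally and integrating over $t$ gives $|\E\la U_0,U_j\ra_w|\le C\alpha_{j-p+1}$. This proves (a). Part (b) follows from (a) and Lemma~\ref{le:proj} with $F=\Pi_kF^*$.

For (c) we use the martingale approximation of \citet{Gor}. Write
\[
Z_j=\la\ell,e(\bX_j)-\vp_0\ra_w=Z_j'+Z_j'',\qquad Z_j''=\la\ell,U_j\ra_w .
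\]
Let $\mathcal G_j=\sigma(\xi_i,\eps_i:i\le j)$, fix $m\ge1$, and let $B_j'$ and $B_j''$ be the conditional expectations of $Z_j'$ and $Z_j''$ given $\mathcal G_{j-m}$.

By independence, $B_j'=\sum_{i\ge m}P_{j-i}Z_j'$. As in \eqref{eq:orth}, $\|\sum_{j=1}^nB_j'\|_2\le\sqrt n\sum_{i\ge m}\pi_i$. Here the $\pi_i$ belong to $F=\la\ell,F^*\ra_w$, and they are summable by Lemma~\ref{le:proj}. For $j\ge0$, conditioning on $(\xi_i)$ gives
\[
|\E B_0''B_j''|=|\E B_0''Z_j''|\le C\alpha_{j+m-p+1}.
\]
Consequently
\[
\rho_m:=\sup_nn^{-1/2}\Big\|\sum_{j=1}^n(B_j'+B_j'')\Big\|_2\to0,\qquad m\to\infty .
\]
The sum $\sum_{j=1}^n(Z_j-B_j'-B_j'')$ differs by at most $Cm^2$ from $\sum_{j=1}^nM_j$, where
\[
M_j=\sum_{i=0}^{m-1}\big(\E[Z_{j+i}|\mathcal G_j]-\E[Z_{j+i}|\mathcal G_{j-1}]\big).
\]
The process $(\xi_j,\eps_j)$ is strongly mixing, so the $M_j$ are bounded, stationary and ergodic martingale differences. By the central limit theorem of \citet{Bil} for such sequences, $n^{-1/2}\sum_{j=1}^nM_j\std N(0,\sigma_m^2)$ with $\sigma_m=\|M_0\|_2$. Moreover,
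\[
\limsup_{n\to\infty}\Big|n^{-1/2}\Big\|\sum_{j=1}^nZ_j\Big\|_2-\sigma_m\Big|\le\rho_m .
\]
So $n^{-1/2}\|\sum_{j=1}^nZ_j\|_2$ and $\sigma_m$ converge to a common limit. Letting $m\to\infty$ proves (c).
\end{proof}

\begin{lemma}\label{le:sim}
The map $\vp$ is continuous on $\Theta\times[-1,1]$, and $S_H=\vp_H-\vp$ satisfies $\sup_\vt\|S_H(\vt)\|_w\stp0$ as $H=H(n)\to\infty$. For every random sequence $\vt_n\stp\vt_0$,
\[
S_H(\vt_n)=S_H(\vt_0)+o_P(H^{-1/2}),\qquad S_H(\vt_0)=O_P(H^{-1/2}).
\]
\end{lemma}

\begin{proof}
We use the following facts on a class of functions bounded by $1$ \citep[Theorems 2.4.1, 2.5.6, 2.14.2 and 2.14.5]{VW}. If its $L^1$ bracketing numbers are finite, it is Glivenko--Cantelli. If $J=\int_0^1\{1+\log N_{[\,]}(u,L^2)\}^{1/2}du<\infty$, it is Donsker, and the supremum of its empirical process has $L^4$ norm at most a universal multiple of $J$.

Fix $t$ and consider the real and imaginary parts of $e^{i\la t,\tX_1(\vt)\ra}$, indexed by $\vt$. Since
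\[
|e^{i\la t,x\ra}-e^{i\la t,y\ra}|\le(2+|t|)\min(1,|x-y|),
\]
the infimum and supremum over a ball of radius $\delta$ around $\vt$ form a bracket of $L^1$ size at most $2(2+|t|)\omega(\vt,\delta)$. So the chf at $t$ is continuous in $\vt$, and by compactness the classes are Glivenko--Cantelli. Integration over $t$ and bounded convergence give the first two claims.

On a fixed neighborhood of $\vt_0$, the squared $L^2$ size of these brackets is at most $C(2+|t|)/\log^2\delta$. We need $O(\delta^{-q-1})$ of them. Hence $\log N_{[\,]}(u,L^2)\le C(2+|t|)^{1/2}/u$ and $J\le C(2+|t|)^{1/4}$. For $\delta_n\to0$ let
\[
A_n(t)=\sup_{|\vt-\vt_0|\le\delta_n}\sqrt H\,|S_H(\vt)(t)-S_H(\vt_0)(t)| .
\]
Asymptotic equicontinuity gives $A_n(t)\stp0$. The $L^4$ bound then gives $\E A_n(t)^2\to0$ and $\E A_n(t)^2\le C(2+|t|)^{1/2}$. By Assumption D, $\E\int A_n(t)^2w(t)\,dt\to0$. Now choose $\delta_n$ with $P(|\vt_n-\vt_0|>\delta_n)\to0$. Finally, $\|S_H(\vt_0)\|_2^2\le1/H$.
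\end{proof}

\subsection{Proofs of the main results}

\textbf{Proof of Theorem~\ref{th:cons}:}
Lemma~\ref{le:data}(b) with $k=0$ gives $\vp_n\stp\vp_0$. By Lemma~\ref{le:sim} and $r_n\to0$, $Q\sh_{n,H}(\theta,c)$ converges in probability to $\|\vp_0-\vp(\theta,0)\|_w^2$, uniformly in $(\theta,c)$. The limit is continuous on the compact set $\Theta$ and vanishes only at $\theta_0$. This proves the claim for $\hat\theta\sh_{n,H}$, and taking $c=0$ proves it for $\hat\theta_{n,H}$.\hfill$\Box$

\medskip
From now on let $\Delta_n=\vp_n-\vp_H(\vt_0)$. If $Q$ is non-singular, then (b.1) implies
\begin{equation}\label{eq:lip}
|\theta-\theta'|\le C\|\vp(\theta,0)-\vp(\theta',0)\|_w\qquad\text{for $\theta,\theta'$ near }\theta_0 .
\end{equation}

\noindent\textbf{Proof of Theorem~\ref{th:asn}:}
Denote the minimizer by $(\hat\theta,\hat c)$, with $\hat\theta=(\hat\beta,\hat\psi)$. Condition \eqref{eq:K} says that $\kappa>1/(2K+2)$. For $1\le k\le K$ we can therefore choose $\gamma$ with $k/(2K+2)<\gamma<\min(k\kappa,1/2)$. Then Lemmas~\ref{le:data}(b) and~\ref{le:sim}, together with \eqref{eq:rn}, give
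\begin{equation}\label{eq:graded}
\Pi_{k-1}\Delta_n=o_P(r_n^k)\quad(1\le k\le K),\qquad \Pi_K\Delta_n=O_P(n^{-1/2}).
\end{equation}
We also note that $n^{-1/2}=o(r_n^K)$ and $r_n^{K+1}=o(n^{-1/2})$.

\textbf{Step 1: A preliminary rate.}
Comparison with $(\theta,c)=(\theta_0,0)$ gives
\[
\|\vp_n-\vp_H\sh(\hat\theta,\hat c)\|_w\le\|\Delta_n\|_w+o_P(n^{-1/2})=o_P(r_n).
\]
By consistency, Lemma~\ref{le:sim} and (b.1), $\vp_H\sh(\hat\theta,\hat c)=\vp(\hat\theta,0)+O_P(r_n)$. Since $\vp_n-\vp_0=o_P(r_n)$, \eqref{eq:lip} yields $\hat\theta-\theta_0=O_P(r_n)$.

\textbf{Step 2: Expansion of the simulated chf.}
Let $(\theta,c)$ be any random sequence in $\Theta\times[-1,1]^K$ with $\theta-\theta_0=O_P(r_n)$. By \eqref{eq:model} and (b.1), for $0\le l\le K$,
\[
\vp(\theta,lr_n)=\vp(\theta_0,\beta-\beta_0+lr_n)+D_\psi(\psi-\psi_0)+o_P(|\psi-\psi_0|).
\]
Expand the first term by \eqref{eq:taylor} and use Lemma~\ref{le:sim}. With $c_0=1-\sum_{l\ge1}c_l$, the weights $c_0,\dots,c_K$ are bounded and sum to one. Hence
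\begin{equation}\label{eq:exp}
\begin{split}
\vp_n-\vp_H\sh(\theta,c)={}&\Delta_n-D_\psi(\psi-\psi_0)-\sum_{k=1}^K\frac{h_k}{k!}\sum_{l=0}^Kc_l(\beta-\beta_0+lr_n)^k\\
&+o_P\big(|\psi-\psi_0|+n^{-1/2}\big).
\end{split}
\end{equation}

\textbf{Step 3: The shifts absorb the slow fluctuations.}
Define
\[
u_n=Q_K^{-1}\la\Pi_KD_\psi,\Delta_n\ra_w,\qquad z_n=\Delta_n-D_\psi u_n .
\]
Then $u_n=O_P(n^{-1/2})$, the bounds \eqref{eq:graded} also hold for $z_n$, and $\Pi_Kz_n$ is orthogonal to the entries of $\Pi_KD_\psi$. Write
\[
z_n-\Pi_Kz_n=\sum_{k=1}^K(\Pi_{k-1}-\Pi_k)z_n .
\]
The $k$th term is $o_P(r_n^k)$ and lies in the fixed span of $h_1,\dots,h_k$. It is therefore a combination of these elements with coefficients $o_P(r_n^k)$, whether or not they are linearly independent. Collecting terms, we get
\[
z_n-\Pi_Kz_n=\sum_{k=1}^K\zeta_{n,k}\frac{h_k}{k!},\qquad\zeta_{n,k}=o_P(r_n^k).
\]
The Vandermonde system $\sum_{l=1}^Kc_l^*\,l^k=\zeta_{n,k}/r_n^k$, $1\le k\le K$, has a unique solution, and $c^*=o_P(1)$. With $\theta^*=(\beta_0,\psi_0+u_n)$, the pair $(\theta^*,c^*)$ lies in $\Theta\times[-1,1]^K$ with probability tending to one. By \eqref{eq:exp}, $\vp_n-\vp_H\sh(\theta^*,c^*)=\Pi_Kz_n+o_P(n^{-1/2})$. Thus
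\begin{equation}\label{eq:upper}
Q\sh_{n,H}(\hat\theta,\hat c)\le\|\Pi_Kz_n\|_w^2+o_P(1/n).
\end{equation}

\textbf{Step 4: The limit law.}
Let $v_n=\hat\psi-\psi_0-u_n$. By Step 1 we may use \eqref{eq:exp} at $(\hat\theta,\hat c)$. Applying $\Pi_K$ removes the $h_k$ and does not increase the norm. By the orthogonality noted in Step 3,
\[
Q\sh_{n,H}(\hat\theta,\hat c)^{1/2}\ge\big(\|\Pi_Kz_n\|_w^2+v_n^TQ_Kv_n\big)^{1/2}-o_P\big(|v_n|+n^{-1/2}\big).
\]
Together with \eqref{eq:upper}, this first gives $v_n=O_P(n^{-1/2})$, and then $v_n^TQ_Kv_n=o_P(1/n)$. Hence
\[
\sqrt n(\hat\psi-\psi_0)=Q_K^{-1}\Big\{\frac1{\sqrt n}\sum_{j=1}^nL_j-\frac{\sqrt n}H\sum_{j=1}^H\tilde L_j\Big\}+o_P(1),
\]
where the $\tilde L_j=\la\Pi_KD_\psi,e(\tX_j(\vt_0))-\vp_0\ra_w$ are iid copies of $L_1$, independent of the data. By Lemma~\ref{le:data}(c) and the Cram\'er--Wold device, $W$ exists and the first term in braces converges to $N(0,W)$. The second converges to $N(0,\tau V)$.\hfill$\Box$

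\medskip
\noindent\textbf{Proof of Theorem~\ref{th:rank}:}
The idea is that expectations of products of distant observations factorize. A derivative in $\psi$ acts on such a product by the first order Leibniz rule, and a higher derivative in $\mu$ does not.

For block length $p$, let $\mathcal N_p$ be the space of real vectors $(v,b_1,\dots,b_K)$ with $D_\psi v=\sum_kb_kh_k$. Both sides are continuous in $t$, by (ii) and because $h_k$ is the Fourier transform of a finite signed measure. As $w>0$, the equality holds for all $t$. Setting $t_{p+1}=0$ shows that $\mathcal N_{p+1}\subset\mathcal N_p$. These spaces are finite-dimensional, so they equal their intersection $\mathcal N$ for large $p$. It suffices to show that $\mathcal N=\{0\}$.

Let $(v,b)\in\mathcal N$. For a trigonometric polynomial $f$ in finitely many coordinates, write $g_f(\theta,\mu)=\E f((X_j(\theta,\mu))_j)$. By linearity and stationarity,
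\begin{equation}\label{eq:der}
v^T\nabla_\psi g_f(\vt_0)=\sum_{k=1}^Kb_k\,\partial_\mu^kg_f(\vt_0).
\end{equation}
Since $h_1\ne0$ for block length $p_0$, we can choose $f$, a centered sine or cosine of a linear form in $p_0$ consecutive coordinates, with $g_f(\vt_0)=0$ and $\partial_\mu g_f(\vt_0)\ne0$.

Suppose that $b_k\ne0$ for some $k\ge2$, and let $N$ be the largest such index. For $m\ge p_0$ let $f_m$ be the product of the translates of $f$ by $m,2m,\dots,Nm$ time units. Then
\begin{equation}\label{eq:fact}
g_{f_m}(\vt)\to g_f(\vt)^N,\qquad m\to\infty,
\end{equation}
for every $\vt$ near $\vt_0$. To see this, approximate each factor in $L^1$ by a bounded function of finitely many $(\xi_j,\eps_j(\psi))$ and use (i).

The polynomial $f_m$ is a linear combination of exponentials whose coefficients and frequencies do not depend on $m$. By (ii), the $g_{f_m}(\cdot,0)$ are differentiable at $\theta_0$ uniformly in $m$. Hence \eqref{eq:fact} implies $\nabla_\psi g_{f_m}(\vt_0)\to\nabla_\psi(g_f^N)(\vt_0)=0$.

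Next, $f_m$ involves a set $I_m$ of $Np_0$ time points. The matrix $A_m=(a_{j-i})_{j,i\in I_m}$ is triangular of fixed size, with diagonal $a_0$ and bounded entries. So $A_m^{-1}\one$ is bounded in $m$. Adding $\mu$ to $(Y_j)_{j\in I_m}$ is the same as adding $\mu A_m^{-1}\one$ to $(\xi_j)_{j\in I_m}$. By (c.2), the derivatives of $g_{f_m}(\theta_0,\cdot)$ up to order $K+1$ are therefore bounded uniformly in $m$. By the Arzel\`a--Ascoli theorem, \eqref{eq:fact} may be differentiated $K$ times in $\mu$.

Now apply \eqref{eq:der} to $f_m$ and let $m\to\infty$. This gives
\[
0=\sum_{k=1}^Nb_k\,\partial_\mu^k(g_f^N)(\vt_0)=b_N\,N!\,\{\partial_\mu g_f(\vt_0)\}^N,
\]
a contradiction. Thus $b_k=0$ for $k\ge2$. The linear independence at block length $p_0$ then gives $v=0$ and $b_1=0$.\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:level}:}
(a) Lemma~\ref{le:proj} with $k=0$ gives $\bar Y_n=O_P(n^{-\kappa})$. The map $y\mapsto F^*(y)-y_1h_1$ is admissible with $\lambda_1=0$. Take $\kappa<\gamma<\min(2\kappa,1/2)$ in Lemma~\ref{le:proj} and use Lemma~\ref{le:data}(a). With $\theta^*=(\beta_0+\bar Y_n,\psi_0)$ we obtain
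\[
\vp_n=\vp_0+\bar Y_nh_1+o_P(n^{-\kappa})=\vp(\theta^*,0)+o_P(n^{-\kappa}).
\]
By Lemma~\ref{le:sim}, the simulation error is $O_P(n^{-1/2})$ both at $\theta^*$ and at $\hat\theta_{n,H}$. Comparing the criterion at these two points gives $\|\vp(\hat\theta_{n,H},0)-\vp(\theta^*,0)\|_w=o_P(n^{-\kappa})$. The claim follows from \eqref{eq:lip}.

(b) The rate is classical for a directly observed process \citep{Ade}, and we give a short argument for the present setting. Let $(v_j)$ equal $1$ on $[1,T]$ and decrease linearly to $0$ over $T$ steps on either side. Using hats for Fourier series, define $(z_j)$ by $\hat z=\hat v/\hat a$. By Parseval's identity and H\"older's inequality,
\[
\sum_jz_j^2\le C\int_{-\pi}^\pi|\hat v(\lambda)|^2|\lambda|^{2d}d\lambda\le C\Big(\sum_jv_j^2\Big)^{1-d}\Big(\sum_j(v_j-v_{j-1})^2\Big)^{d}\le CT^{1-2d}.
\]
Since $\sum_ia_iz_{j-i}=v_j$, replacing each $\xi_j$ by $\xi_j+b_nz_j$ adds $b_n$ to $Y_1,\dots,Y_T$. It thus turns a sample under $\beta_0$ into one under $\beta_0+b_n$. As the Fisher information is finite, the squared Hellinger distance between the laws of the two innovation sequences is at most $Cb_n^2\sum_jz_j^2\le Cu^2$. For small $u$, the total variation distance between the two laws of the sample is then at most $1/2$. The two probabilities in the statement therefore sum to at least $1/2$.\hfill$\Box$

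\subsection{Proofs for the examples}

The ARFIMA coefficients satisfy $a_i=O(i^{d_0-1})$ and $a_i-a_{i-1}=O(i^{d_0-2})$. So (a.3) holds for every $d\in(0,1/2)$ with $d\ge d_0$. The first two autocorrelations of an ARFIMA$(0,d,0)$ process are $d/(1-d)$ and $d(1+d)/\{(1-d)(2-d)\}$, whence
\begin{equation}\label{eq:vario}
\frac{\var(Y_3(\psi)-Y_1(\psi))}{\var(Y_2(\psi)-Y_1(\psi))}=\frac2{2-d}.
\end{equation}

\noindent\textbf{Proof of Proposition~\ref{pr:fail}:}
Here $\vp(\theta,0)(t)=\exp(-t^T\Gamma(\theta)t/2)$ is real, and $h_k(t)=(i\la t,\one\ra)^k\vp_0(t)$. The variance and the first autocorrelation determine $\theta$, with non-singular Jacobian. So Assumptions A--D hold for every $K$, and $Q$ is non-singular.

Every $\theta$-derivative of $S_H$ has mean square $O(1/H)$, uniformly on a ball around $\theta_0$. By Sobolev's inequality, $\sup\|\nabla_\theta S_H\|_w=O_P(H^{-1/2})$ on that ball. By consistency, with probability tending to one,
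\[
\la\nabla_\theta\vp_H(\hat\theta_{n,H},0),\ \vp_n-\vp_H(\hat\theta_{n,H},0)\ra_w=0 .
\]
The imaginary part of the first factor is $O_P(H^{-1/2})$ and the second factor is $o_P(1)$. Thus the imaginary parts contribute $o_P(n^{-1/2})$. Linearizing the real parts gives
\begin{equation}\label{eq:lin}
\hat\theta_{n,H}-\theta_0=Q^{-1}\la D,\Re\Delta_n\ra_w+o_P\big(\|\Re\Delta_n\|_w+n^{-1/2}\big).
\end{equation}

(a) As $h_1$ is purely imaginary, $\Pi_1D=D$ and $\Re\Delta_n=\Re\,\Pi_1\Delta_n$. Take $d<1/4$ and $K=1$, and apply Lemma~\ref{le:data}(b),(c) and the iid central limit theorem to \eqref{eq:lin}.

(b) Take $d=d_0$ and $K=2$, so that $2\kappa<1/2$. Let $m=\E\cos Y_0>0$. The bounded map $y\mapsto\Re\,e(y)+m^{-1}\cos(y_1)h_2$ has $\lambda_1=\lambda_2=0$. Lemma~\ref{le:proj} with $2\kappa<\gamma<\min(3\kappa,1/2)$ gives
\[
\Re\Delta_n=-\frac{h_2}{mn}\sum_{j=1}^n(\cos Y_j-m)+o_P(n^{2d_0-1}).
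\]
The centered cosine has Hermite rank $2$, and the autocorrelations of $(Y_j)$ are asymptotic to a positive multiple of $j^{2d_0-1}$ with $d_0>1/4$. By \citet{Taq}, $n^{-2d_0}\sum_{j=1}^n(\cos Y_j-m)$ therefore converges in distribution to a non-zero multiple of a Rosenblatt variable. In view of \eqref{eq:lin}, it remains to see that $\la D,h_2\ra_w\neq0$. Its $\sigma$-coordinate is
\[
\sigma_0^{-1}\int t^T\Gamma(\theta_0)t\,\la t,\one\ra^2\vp_0(t)^2w(t)\,dt>0 .
\]
This completes the proof.\hfill$\Box$

\medskip
\noindent\textbf{Proof of Corollary~\ref{co:ex}:}
Assumptions (a.2) and C are clear, and (a.3) holds with some $d$ satisfying \eqref{eq:K}.

\textbf{Step 1: Assumptions B.}
The map $\psi\mapsto(a_i(\psi))_{i\ge0}$ is smooth into $\ell^2$. By Sobolev's inequality, the latent block is continuously differentiable in $\psi$ on any compact rectangle, and its $C^1$ norm $M$ has $\E M^2<\infty$. The same holds for $\Gamma^{1/2}Z_j$.

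Write the shifted latent block as $A(\psi)\zeta+R(\vt)$. Here $\zeta$ consists of the $p$ most recent innovations, $A(\psi)$ is smooth and invertible, and $R$ is independent of $\zeta$, with square integrable $C^1$ norm. The density $f$ of $\zeta$ is smooth with $\int(1+|z|)|\nabla f(z)|\,dz<\infty$. So the density of $A\zeta+b$ is a continuously differentiable $L^1$-valued function of $(A,b)$, with derivatives bounded uniformly in $b$ and locally uniformly in $A$. Averaging over $R$ shows that the latent density is continuously differentiable in $L^1$. The map from this density to $\vp$ is bounded and linear, which gives (b.1).

Outside an event of probability $O(1/\log^2\delta)$ we have $M\le\frac12\log(1/\delta)$. Then each latent coordinate $y$, as well as $e^y$ and $e^{y/2}$, varies by at most $C\delta^{1/2}\log(1/\delta)$ over a ball of radius $\delta$. This gives (b.2) directly for (i) and (iii). For (ii) use that the Poisson quantile is nondecreasing in $y$ and has mean $e^y$. For (iv) use that $y$ has a bounded density.

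\textbf{Step 2: Identifiability in (i)--(iii).}
In each case the Markov kernel from $y$ to $X_j$ is injective on finite signed measures $m$. In (ii), if $\int e^{ky-e^y}m(dy)=0$ for all $k\ge0$, then the analytic function $u\mapsto\int e^{-ue^y}m(dy)$ vanishes with all its derivatives at $u=1$. So $m=0$ by uniqueness of Laplace transforms. In (iii), $\log X_j^2=y+\log\eps_j^2$, and the chf of $\log\eps_j^2$, which is $2^{iu}\Gamma(\frac12+iu)/\sqrt\pi$, has no zeros. Treating one coordinate at a time shows that the product kernel on $\R^p$ is injective too.

The law of an observed block therefore determines that of the latent block, whose first two moments determine $\theta$. This is (a.1). Injectivity also gives $h_1\ne0$.

Suppose that $D_\psi v=\sum_kb_kh_k$. By injectivity, the chf $\chi(t,\psi)$ of the latent block at level $\beta_0$ satisfies
\[
v^T\nabla_\psi\chi(t,\psi_0)=\sum_{k=1}^Kb_k\,(i\la t,\one\ra)^k\chi(t,\psi_0),\qquad t\in\R^p .
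\]
The right side vanishes when $\la t,\one\ra=0$. Let $Z$ be $Y_2-Y_1$ or $Y_3-Y_1$, and let $\dot Z$ be its derivative in the direction $v$. Then $\E[\dot Ze^{iuZ}]=0$ for all $u\neq0$, and differentiating at $u=0$ gives $\E[\dot ZZ]=0$. So both variances in \eqref{eq:vario} have derivative zero in the direction $v$. By \eqref{eq:vario} the $d$-coordinate of $v$ is zero. As the variances are proportional to $\sigma^2$, it follows that $v=0$. Hence $Q_K$ and $Q$ are non-singular, and Theorem~\ref{th:asn} applies.

\textbf{Step 3: Identifiability in (iv).}
The map $(\beta,d)\mapsto(b,\rho)=(\beta/\sqrt{\var Y_1(\psi)},\,d/(1-d))$ is a diffeomorphism onto its image. We have $P(X_1=1)=\Phi(b)$, where $\Phi$ is the standard Gaussian distribution function. The derivative of $P(X_1=X_2=1)$ in $\rho$ is the bivariate Gaussian density at $(b,b)$, which is positive. Thus (a.1) holds for $p\ge2$, and $h_1$ and $D_\psi$ are linearly independent for $p_0=2$.

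For fixed $N$ and $d$ near $d_0$, the covariance matrices of $(Y_{j_1}(\psi),\dots,Y_{j_N}(\psi))$ and their first two derivatives in $d$ are bounded uniformly in $j_1<\dots<j_N$. So are their inverses, by the triangular argument in the proof of Theorem~\ref{th:rank}. A Gaussian density is a smooth $L^1$-valued function of its mean and covariance, so condition (ii) of that theorem holds. Theorems~\ref{th:rank} and~\ref{th:asn} now give the result.\hfill$\Box$

\end{document}
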